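\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mes}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Learning in first-order mean field games from a sample of players:\\ a characterization of the learnable couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider first-order mean field games on the torus, with quadratic kinetic energy and a Lipschitz running coupling. The players know the cost function, and they learn about the population by observing randomly drawn players. We call a coupling learnable if the number of observations needed to reach an approximate equilibrium can be bounded independently of the uncoupled costs and of the initial distribution. In dimension $d\geq 2$ we prove that a coupling is learnable if and only if it is monotone or potential. In these two cases Online Mirror Descent needs polynomially many observations. For every other coupling there is a fixed accuracy for which no such bound exists, whatever the procedure and the computing power of the players. In dimension one every coupling is learnable.
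\end{abstract}

\tableofcontents

\section{Introduction}

Mean field games (MFGs), due to Lasry, Lions \cite{LL} and Huang, Malham\'e, Caines \cite{HMC}, describe a continuum of players who interact through their distribution. In the basic first-order model on the torus $\T^d$, the initial positions have a law $m_0$. A player starting from $x$ selects a path $\gamma$ with $\gamma_0=x$ and pays
$$\int_0^1 \Big(\frac12|\dot\gamma_t|^2+V(\gamma_t)+f(\gamma_t,m_t)\Big)\,\dd t+g(\gamma_1),$$
where $m_t$ is the distribution of the players at time $t$. We call $f$ the \textit{coupling} and $(V,g)$ the \textit{environment}. Equilibria are described by the system
$$-\partial_t u+\tfrac12|\nabla u|^2=V(x)+f(x,m_t),\qquad \partial_t m-{\rm div}(m\nabla u)=0,\qquad u(1,\cdot)=g,\quad m|_{t=0}=m_0.$$

The usual justification of these equilibria is that the players can learn them. Cardaliaguet, Hadikhanloo \cite{CH} proved the convergence of fictitious play when the coupling is potential. Hadikhanloo \cite{H} proved it when the coupling is monotone, and treated Online Mirror Descent (OMD) under an additional convexity condition. Rates, variants and new algorithms have followed, both in the monotone case \cite{Perrin,Perolat,HLMS,Hough,BEVZ} and in the potential case \cite{HLMS,LP,Meynard}. These two hypotheses concern the coupling alone, whereas smallness conditions or displacement monotonicity \cite{MM} also restrict the environment. This raises the question of whether a better procedure could handle a third class of couplings, or all of them.

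To ask this about all procedures, one has to say what the players do not know. The anonymous games of \cite{H} suggest an answer. In that model everybody has the same cost function, and players differ only by their action sets, that is, by their initial positions. We therefore let $f,V,g$ be common knowledge and let $m_0$ be unknown. Information on $m_0$ comes from $n$ randomly drawn players, who may be watched or questioned for any number of rounds. Nothing else is restricted. The players need not be myopic, and they may compute whatever they like. We say that $f$ is \textit{learnable} if, for every $\eps>0$, an $\eps$-equilibrium can be reached with a number of observations that does not depend on $V$, $g$ or $m_0$.

Our main result (Theorem \ref{THM:main}) is that \textit{for $d\geq2$, a Lipschitz coupling is learnable if and only if it is monotone or potential}. In these two cases the number of observations is polynomial in $1/\eps$. For any other coupling there is $\eps_0>0$ such that, for every $n$, some smooth time-independent environment defeats all procedures with $n$ observations. For each of them there is a smooth $m_0$ under which, with probability close to one, a fraction $\eps_0$ of the players can still gain $\eps_0$ by deviating. The impossibility persists if the players see the whole flow $(m_t)$ at every round, up to an arbitrarily small adversarial error (Corollary \ref{COR:flow}). The restriction on $d$ is necessary, since for $d=1$ all Lipschitz couplings are learnable. The hard environment depends on $n$, and we make no negative claim about a fixed environment. We do not treat diffusions or terminal costs that depend on $m$.

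There are many negative results on learning in games. Some concern a class of dynamics (Shapley \cite{Shapley}, Hart, Mas-Colell \cite{HM}). Others rest on complexity assumptions (Rubinstein \cite{Rub}, Biggar, Papadimitriou, Piliouras \cite{BPP}, and Yardim, Goldman, He \cite{YGH} for finite MFGs), or limit communication (Hart, Mansour \cite{HMan}, Babichenko, Rubinstein \cite{BR}). In these works the interaction is designed to be hard. Here it is prescribed, and the obstruction is statistical: it remains when every observed player discloses all she knows. Characterizing the costs that behave well for all strategy spaces is an idea from congestion games (Harks, Klimm \cite{HK}). Harks \cite{Harks} has recently carried it out for the stability of a regularized Frank--Wolfe dynamic in atomic splittable games.

The positive part of the theorem adapts standard arguments for stochastic mirror descent \cite{JNT,GLZ}. The main contribution is the negative part, which has two ingredients. First, we show that an approximate fixed point of an average of Lipschitz maps cannot be found from a dimension-free number of sampled maps, even when each sampled map is known everywhere. The maps follow a hidden path, as in Hirsch, Papadimitriou, Vavasis \cite{HPV}. Dimension-free constructions of this kind appear in Lin, Sternfeld \cite{LS} and in \cite{Rub}. We add a noise that barely changes the average map but makes a given number of samples lose the path. The use of very many coordinates, so that some of them mislead a whole sample, is borrowed from Shalev-Shwartz et al.\ \cite{SSSS}, where it defeats empirical risk minimization. Second, we reproduce this fixed point problem with any coupling that is neither monotone nor potential. The environment is a system of long corridors, in which the time variable serves as a probability space. The players then face an imitation game, a device for encoding fixed points that goes back to McLennan, Tourky \cite{MT}.

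Section 2 contains the model and the main theorem. Section 3 treats monotone and potential couplings. Section 4 is about fixed points of averaged maps and does not involve games. Section 5 applies it to MFGs and proves the impossibility result. Section 6 deals with dimension one.

\section{Games with an Unknown Population}

\subsection{Model}

Let $\T^d=\R^d/\Z^d$, with distance $|x-y|$ and diameter $D$. We write $\mes(X)$ for the Borel probability measures on $X$ and $\dd_1$ for the Kantorovich distance on $\mes(\T^d)$. If $X$ is finite, $\mes(X)$ is regarded as a simplex in the Euclidean space $\R^X$. Throughout the paper a \textit{coupling} is a map $f:\T^d\times\mes(\T^d)\to\R$ such that, for some $C_f>0$,
\begin{equation}\label{Lip}
|f(x,m)|\leq C_f,\qquad |f(x,m)-f(x',m')|\leq C_f\big(|x-x'|+\dd_1(m,m')\big).
\end{equation}
An \textit{environment} is a pair $V,g\in\mathcal C^\infty(\T^d)$. Let $\Gamma=\mathcal C^0([0,1],\T^d)$ and $e_t(\gamma)=\gamma_t$. The action set of a player starting from $x$ is $A_x=\{\gamma\in\Gamma:\gamma_0=x\}$. Her cost against a distribution of actions $\eta\in\mes(\Gamma)$ is
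$$J(\gamma,\eta)=J_0(\gamma)+\int_0^1 f(\gamma_t,e_t\sharp\eta)\,\dd t,\qquad J_0(\gamma)=\int_0^1\Big(\frac12|\dot\gamma_t|^2+V(\gamma_t)\Big)\dd t+g(\gamma_1),$$
with $J_0=+\infty$ outside $H^1$. For $\mu\in\mes(\Gamma)$ we write $J_0(\mu)=\int J_0\,\dd\mu$. The \textit{excess cost} and the \textit{exploitability} are
$$\ex(\gamma,\eta)=J(\gamma,\eta)-\min_{A_{\gamma_0}}J(\cdot,\eta),\qquad \phi(\eta)=\int_\Gamma\ex(\gamma,\eta)\,\dd\eta(\gamma).$$

\begin{definition}
A measure $\eta\in\mes(\Gamma)$ is an $\eps$-equilibrium, for the initial distribution $e_0\sharp\eta$, if
$$\eta\{\gamma:\ \ex(\gamma,\eta)>\eps\}\leq\eps.$$
\end{definition}
The case $\eps=0$ gives the equilibrium distributions. If $\phi(\eta)\leq\eps^2$ then $\eta$ is an $\eps$-equilibrium. Our positive results bound $\phi$, and our negative result excludes even the weaker property of being an $\eps$-equilibrium.

All minimizers below are chosen as Borel functions of the parameters. This is possible because paths of bounded kinetic energy, and laws of bounded mean kinetic energy, form compact sets. Indeed, a lower semicontinuous function on the product of a metric space and a compact metric space admits a Borel minimizer in the second variable (\cite{BS}, Proposition 7.33).

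\subsection{Learning Procedures}

\begin{definition}\label{DEF:proc}
A procedure with $n$ observations consists of a random seed $\omega$ and a measurable map
$$(\omega,\mathbf x,\mathbf y,x)\mapsto\mathcal S(\omega,\mathbf x,\mathbf y,x)\in\mes(A_x),\qquad \mathbf x,\mathbf y\in(\T^d)^n,\quad x\in\T^d.$$
It may depend on $f,V,g$ but not on $m_0$. Its outcome under $m_0\in\mes(\T^d)$ is the random measure
$$\eta=\iint\mathcal S(\omega,\mathbf X,\mathbf y,x)\;\dd m_0^{\otimes n}(\mathbf y)\,\dd m_0(x),$$
where $\mathbf X$ has law $m_0^{\otimes n}$ and is independent of $\omega$.
\end{definition}

Here $\mathbf X$ is a public sample of initial positions, and $\mathbf y$ is a private sample that each player draws for herself. The positive results use only the public sample.

\begin{remark}\label{REM:rounds}
The definition includes repeated play. Suppose that the game is played many times, under arbitrary rules, and that the feedback consists of the actions or messages of $n$ randomly drawn players. By induction on the rounds, this feedback is a function of their initial positions and of random seeds. The mixed action of a player at any round, or any average of her mixed actions, is therefore of the form $\mathcal S$.
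\end{remark}

\begin{definition}
The coupling $f$ is learnable if $\mathcal R_n(f)\to0$ as $n\to\infty$, where
$$\mathcal R_n(f)=\sup_{(V,g)}\ \inf_{\mathcal S}\ \sup_{m_0}\ \E\,\phi(\eta)$$
and the infimum runs over the procedures with $n$ observations.
\end{definition}

\subsection{Monotone and Potential Couplings}

\begin{definition}
The coupling $f$ is monotone if for all $m,m'\in\mes(\T^d)$
$$\int_{\T^d}\big(f(x,m)-f(x,m')\big)\,\dd(m-m')(x)\geq0.$$
It is potential if there is $U:\mes(\T^d)\to\R$ such that for all $m,m'$
\begin{equation}\label{pot}
U(m')-U(m)=\int_0^1\int_{\T^d}f\big(x,m+s(m'-m)\big)\,\dd(m'-m)(x)\,\dd s.
\end{equation}
\end{definition}

\begin{theorem}\label{THM:main}
Let $f$ satisfy \eqref{Lip}.
\begin{enumerate}[(i)]
\item If $f$ is monotone or potential, then $\mathcal R_n(f)\leq Cn^{-1/(8d+8)}$, where $C$ depends only on $d$ and $C_f$.
\item If $d\geq2$ and $f$ is neither monotone nor potential, then $\inf_n\mathcal R_n(f)>0$.
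\item If $d=1$, then $\mathcal R_n(f)\leq6C_f\,n^{-1/2}$.
\end{enumerate}
Hence $f$ is learnable if and only if it is monotone, or it is potential, or $d=1$.
\end{theorem}

The three parts are proved in Sections 3, 5 and 6. We have not optimized the exponent in (i).

\begin{example}
Let $d\geq2$ and $f(\cdot,m)=k*m$ with $k$ Lipschitz. Then $f$ is learnable if and only if $k$ is even or ${\rm Re}\,\hat k(\xi)\geq0$ for all $\xi\neq0$. For instance $k(x)=-c\cos(2\pi x_1-\varphi)$, with $c>0$ and $|\varphi|\leq\pi$, fails to be learnable exactly when $0<|\varphi|<\pi/2$, however small $c$ is.
\end{example}

\section{Online Mirror Descent with Sampled Players}

\subsection{Preliminaries}

We run OMD on mixed actions, so that no convexity in the path is needed. The penalty is a Hilbert norm that does not depend on the environment.

Let $1/h$ be a positive integer and let $Y_h\subset\T^d$ be the grid of mesh $h$. Let $(\chi_y)_{y\in Y_h}$ be a continuous partition of unity, with $\chi_y$ supported within distance $\sqrt d\,h$ of $y$. Set $H=L^2([0,1],\R^{Y_h})$. For $\mu\in\mes(\Gamma)$, and for $b\in H$ with values in $\mes(Y_h)\subset\mes(\T^d)$, define
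$$b(\mu)(t)=\Big(\int_\Gamma\chi_y(\gamma_t)\,\dd\mu(\gamma)\Big)_{y\in Y_h},\qquad F(b)(t)=\big(f(y,b(t))\big)_{y\in Y_h}.$$
The map $\mu\mapsto b(\mu)$ is affine and continuous, $\|b(\mu)\|\leq1$, and $\dd_1(b(\mu)(t),e_t\sharp\mu)\leq\sqrt d\,h$. By \eqref{Lip}, $F$ is $K$-Lipschitz with $K=(2+D)C_fh^{-d}$. Moreover
\begin{equation}\label{phih}
\phi(\eta)\leq\phi_h(\eta)+4C_f\sqrt d\,h,\qquad \phi_h(\eta):=\sup_\zeta\Big\{J_0(\eta)-J_0(\zeta)+\big\langle F(b(\eta)),b(\eta)-b(\zeta)\big\rangle\Big\},
\end{equation}
where $\zeta$ ranges over the measures with $e_0\sharp\zeta=e_0\sharp\eta$ and $J_0(\zeta)<\infty$.

\subsection{The Algorithm and its Convergence}

Fix a number of rounds $R$ and set $\beta=1/(K\sqrt R)$. Player $x$ starts from a minimizer $\mu_1^x$ of $J_0$ on $\mes(A_x)$. At round $r$ the distribution of actions is $\eta_r=\int\mu_r^x\,\dd m_0(x)$. Then $R$ new players are drawn, the empirical law $\hat\eta_r$ of their paths is made public, and everybody updates by
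\begin{equation}\label{OMD}
\mu_{r+1}^x\in\arg\min_{\mu\in\mes(A_x)}\Big\{J_0(\mu)+\big\langle F(b(\hat\eta_r)),b(\mu)\big\rangle+\frac1{2\beta}\|b(\mu)-b(\mu_r^x)\|^2\Big\}.
\end{equation}

\begin{theorem}\label{THM:OMD}
If $f$ is monotone, let $\eta=\frac1R\sum_{r=1}^R\eta_{r+1}$. If $f$ is potential, let $\eta=\eta_{r+1}$ with $r$ drawn uniformly from $\{1,\dots,R\}$. In both cases, for every environment and every $m_0$,
$$\E\,\phi(\eta)\leq14KR^{-1/4}+4C_f\sqrt d\,h.$$
\end{theorem}

By Remark \ref{REM:rounds} this is a procedure with $R^2$ observations. Taking $R=\lfloor\sqrt n\rfloor$ and $1/h=\lceil R^{1/(4d+4)}\rceil$ gives Theorem \ref{THM:main}(i).

\begin{proof}
Write $b_r^x=b(\mu_r^x)$, $b_r=b(\eta_r)$, $\hat F_r=F(b(\hat\eta_r))$ and
$$\xi_r=\|\hat F_r-F(b_r)\|,\qquad q_r^2=\int\|b_{r+1}^x-b_r^x\|^2\,\dd m_0(x)\geq\|b_{r+1}-b_r\|^2.$$
Given the past, $b(\hat\eta_r)$ is an average of $R$ independent vectors with mean $b_r$ and norm at most one. Hence $\E\,\xi_r^2\leq K^2/R$. Also $\|\hat F_r-F(b_{r+1})\|\leq\xi_r+Kq_r$.

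Let $\zeta=\int\zeta^x\,\dd m_0(x)$ with $\zeta^x\in\mes(A_x)$ and $J_0(\zeta)<\infty$. Integrating the optimality condition of \eqref{OMD} in $x$ gives
\begin{equation}\label{opt}
J_0(\eta_{r+1})-J_0(\zeta)+\langle\hat F_r,b_{r+1}-b(\zeta)\rangle\leq\frac1\beta\int\langle b_r^x-b_{r+1}^x,\,b_{r+1}^x-b(\zeta^x)\rangle\,\dd m_0(x).
\end{equation}

\textit{Monotone case.} The right-hand side of \eqref{opt} equals $(w_r-w_{r+1}-q_r^2)/(2\beta)$, where $w_r=\int\|b_r^x-b(\zeta^x)\|^2\dd m_0\leq4$. The map $F$ is monotone, so
$$\langle\hat F_r,b_{r+1}-b(\zeta)\rangle\geq\langle F(b(\zeta)),b_{r+1}-b(\zeta)\rangle-2\xi_r-2Kq_r.$$
We use $2Kq_r-q_r^2/(2\beta)\leq2\beta K^2$ and average over $r$. For every realization and every $\zeta$,
$$J_0(\eta)-J_0(\zeta)+\langle F(b(\zeta)),b(\eta)-b(\zeta)\rangle\leq\Xi:=\frac2{\beta R}+2\beta K^2+\frac2R\sum_{r=1}^R\xi_r,$$
and $\E\,\Xi\leq6K/\sqrt R$. Replacing $\zeta$ by $\eta+s(\zeta-\eta)$, with $0<s\leq1$, gives $\phi_h(\eta)\leq\Xi/s+4Ks$. For $s=R^{-1/4}$ we obtain $\E\,\phi_h(\eta)\leq10KR^{-1/4}$.

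\textit{Potential case.} Let $\mathcal U_r=J_0(\eta_r)+\int_0^1U(b_r(t))\,\dd t$. By \eqref{pot}, by \eqref{opt} with $\zeta=\eta_r$, and since $K\leq1/\beta$,
$$\mathcal U_{r+1}-\mathcal U_r\leq-\frac{q_r^2}\beta+\xi_rq_r+\frac K2q_r^2\leq-\frac{q_r^2}{4\beta}+\beta\xi_r^2.$$
As $J_0(\eta_1)\leq J_0(\eta_{R+1})$, we have $\mathcal U_1-\mathcal U_{R+1}\leq2C_f\leq K$. Therefore
$$\frac1R\sum_{r=1}^R\E\,(q_r/\beta)^2\leq\frac{4K}{\beta R}+\frac{4K^2}R\leq\frac{8K^2}{\sqrt R}.$$
Inequality \eqref{opt} also gives $\phi_h(\eta_{r+1})\leq2q_r/\beta+2\xi_r+2Kq_r\leq4q_r/\beta+2\xi_r$. Hence $\E\,\phi_h(\eta)\leq14KR^{-1/4}$.

In both cases we conclude by \eqref{phih}.
\end{proof}

\section{Fixed Points of an Averaged Map}

In this section $X$ is a finite set and $\Delta=\mes(X)$ carries the Euclidean norm. Its vertices are denoted by $\one_v$, $v\in X$. Given finitely many maps $G_\vartheta:\Delta\to\Delta$, $\vartheta\in\Theta$, and $\lambda\in\mes(\Theta)$, we write $G_\lambda=\sum_\vartheta\lambda(\vartheta)G_\vartheta$.

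\begin{theorem}\label{THM:fixed}
There is an absolute constant $L\geq1$ with the following property. For all $k\geq1$ and $\delta>0$ there exist a finite set $X$, a finite family $(G_\vartheta)_{\vartheta\in\Theta}$ of $L$-Lipschitz maps from $\Delta$ to $\Delta$, and finitely many pairs $(\lambda_\sigma,v_\sigma)\in\mes(\Theta)\times X$ such that:
\begin{enumerate}[(a)]
\item if $z\in\Delta$ and $|G_{\lambda_\sigma}(z)-z|\leq1/40$, then $z(v_\sigma)\geq1/2$;
\item for every map $\Psi:\Theta^k\to\Delta$ there is $\sigma$ such that $\int\Psi(\vartheta^1,\dots,\vartheta^k)(v_\sigma)\,\dd\lambda_\sigma^{\otimes k}\leq\delta$.
\end{enumerate}
\end{theorem}

The point $v_\sigma$ will be the end of a long hidden path, and $\vartheta$ a copy of this path with a small fixed rate of errors. The errors hardly affect the average map, because each value of the map depends on few entries of the copy. Along a very long path, however, there is a place where all $k$ copies are wrong. Beyond it the true path cannot be told from many false ones.

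\subsection{The Map of a Graph}

Fix $o\in X$. Consider a directed graph on $X$, with at least one edge, that is a disjoint union of directed paths and isolated vertices. Let $P\subset\Delta$ be the union of the segments $[\one_v,\one_w]$ over its edges $(v,w)$. For $s\in\R$ let $\Phi_s:P\to P$ move each point along its path for a time $s$, at the speed of one edge per unit time. The motion is backward if $s<0$, and it stops at the ends of the path. For $z\in\Delta$ set
$$\rho(z)=1-\max_{(v,w)\text{ edge}}\big(z(v)+z(w)\big).$$
This function is $\sqrt2$-Lipschitz and vanishes on $P$. Call an edge $(v,w)$ \textit{heavy} for $z$ if $z(v)+z(w)>3/4$. Such an edge exists exactly when $\rho(z)<1/4$. In that case we define
$$r(z)=\frac{\sum_v(z(v)-1/4)_+\,\one_v}{\sum_v(z(v)-1/4)_+}.$$
The denominator exceeds $1/4$, and $r(z)\in[\one_v,\one_w]$ for every heavy edge $(v,w)$.

Let $s(\rho)$ be equal to $2$ for $\rho\leq1/12$, to $-2$ for $\rho\geq1/6$, and affine in between. Let $\chi(\rho)$ be equal to $1$ for $\rho\leq1/6$, to $0$ for $\rho\geq1/4$, and affine in between. The \textit{map of the graph} is
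$$G(z)=\chi(\rho(z))\,\Phi_{s(\rho(z))}(r(z))+\big(1-\chi(\rho(z))\big)\one_o,$$
with $G(z)=\one_o$ when $\rho(z)\geq1/4$.

\begin{lemma}\label{LEM:graph}
\begin{enumerate}[(i)]
\item The map $G:\Delta\to\Delta$ is $L$-Lipschitz for an absolute constant $L\geq1$.
\item The value $G(z)$ is determined by following the graph for three steps forward and three steps backward from each of the (at most two) vertices $v$ with $z(v)>3/8$.
\item Suppose that the edges form a single path $o=v_0\to\dots\to v_N$. If $|G(z)-z|\leq1/20$, then $z(v_N)\geq19/20$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix an edge $(v,w)$. The set where it is heavy is convex and relatively open. On this set $r(z)=(1-\theta(z))\one_v+\theta(z)\one_w$, where $\theta$ is Lipschitz with an absolute constant. Moreover $\Phi_s(r(z))=c(\theta(z)+s)$, where $c:\R\to P$ is the $\sqrt2$-Lipschitz parametrization of the path with $c(0)=\one_v$ and $c(1)=\one_w$, constant beyond its ends. So $G$ is $L$-Lipschitz on each of these sets. It is continuous on $\Delta$ and constant outside their union. It is therefore $L$-Lipschitz on every segment of $\Delta$.

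(ii) The value $G(z)$ depends only on the heavy edges and on the two edges before and after each of them. Every heavy edge has an endpoint $v$ with $z(v)>3/8$.

(iii) If $G(z)$ vanishes at both endpoints of a heavy edge, then $|G(z)-z|>3/(4\sqrt2)>1/20$. So this does not happen.

Suppose that $G(z)\notin P$. Then $1/6<\rho(z)<1/4$, and $G(z)$ is a convex combination of $\one_o$ and $\Phi_{-2}(r(z))$. Let $(v_j,v_{j+1})$ be heavy. If $j=0$, then $G(z)=\one_o\in P$. If $j\geq1$, then $G(z)$ is supported in $\{v_0,\dots,v_{j-1}\}$. Both cases are excluded.

Hence $G(z)\in P$. This gives $\rho(z)\leq\sqrt2/20<1/12$, so $G(z)=\Phi_2(r(z))$. Let $(v_j,v_{j+1})$ be heavy. If $j+1<N$, then $G(z)$ is supported in $\{v_{j+2},\dots,v_N\}$, which is excluded. Thus $j+1=N$ and $G(z)=\one_{v_N}$.
\end{proof}

\subsection{Noisy Copies of a Path}

\begin{proof}[Proof of Theorem \ref{THM:fixed}]
Let $p=1/2000$. Choose $N$, and then $M$, so that
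$$(1-p^k)^N\leq\delta/2,\qquad \frac1{Mp^{kN}}\leq\delta/2.$$
Let $X=\{0,\dots,N\}\times\Z_M$ and $o=(0,0)$. An element $\vartheta\in\Theta$ is a list $(s_j,B_j)_{1\leq j\leq N}$ of shifts $s_j\in\Z_M$ and nonempty sets $B_j\subseteq\Z_M$. It defines the graph with edges
$$(j-1,\,l-s_j)\to(j,l),\qquad 1\leq j\leq N,\quad l\in B_j.$$
This graph has no cycle, and its in- and out-degrees are at most one. Let $G_\vartheta$ be its map.

For $\sigma=(\sigma_1,\dots,\sigma_N)\in\Z_M^N$ put $\sigma_0=0$, $s_j^*=\sigma_j-\sigma_{j-1}$ and $v_\sigma=(N,\sigma_N)$. The graph of $\vartheta^*=(s_j^*,\{\sigma_j\})_j$ is a single path from $o$ to $v_\sigma$. Let $\lambda_\sigma$ be the law of the element obtained from $\vartheta^*$ by the following independent operations:
\begin{itemize}
\item each shift is replaced, with probability $p$, by a uniform element of $\Z_M$;
\item each $l\neq\sigma_j$ is added to $B_j$ with probability $p$.
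\end{itemize}

\textit{Proof of (a).} Fix $z$. One step forward or backward in the graph reads one shift and one answer to a question ``$l\in B_j$?''. By Lemma \ref{LEM:graph}(ii), computing $G_{\vartheta^*}(z)$ reads at most $24$ such entries, and $G_\vartheta(z)=G_{\vartheta^*}(z)$ if none of them is altered. Each is altered with probability at most $p$, so
$$|G_{\lambda_\sigma}(z)-G_{\vartheta^*}(z)|\leq24\sqrt2\,p<1/40.$$
Now (a) follows from Lemma \ref{LEM:graph}(iii).

\textit{Proof of (b).} Draw $\sigma$ uniformly, so that the $s_j^*$ are independent and uniform. Given $\sigma$, draw $k$ independent copies $\vartheta^i=(s_j^i,B_j^i)_j$ as above. It suffices to show that $\E\,\Psi(\vartheta^1,\dots,\vartheta^k)(v_\sigma)\leq\delta$.

Condition on the set of pairs $(i,j)$ at which a shift was replaced. This set is independent of $\sigma$. Outside an event of probability $(1-p^k)^N\leq\delta/2$, there is a layer $j$ where the shift was replaced in all $k$ copies. Let $j_0$ be the first such layer. Condition further on $(s_j^*)_{j\neq j_0}$ and on all the $s_j^i$. Then $s_{j_0}^*$ is still uniform. Each of its possible values $c\in\Z_M$ determines a sequence $\sigma^c$. The term $\sigma_j^c$ does not depend on $c$ if $j<j_0$, and $c\mapsto\sigma_j^c$ is a bijection if $j\geq j_0$.

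Given $s_{j_0}^*=c$, the probability of the sets $(B_j^i)$ is
$$\prod_{i,j}1_{\{\sigma_j^c\in B_j^i\}}\;p^{|B_j^i|-1}(1-p)^{M-|B_j^i|}.$$
So, once these sets are also known, $s_{j_0}^*$ is uniform on $\mathcal C=\{c:\ \sigma_j^c\in B_j^i\text{ for all }i,j\}$. The probability vector $\Psi(\vartheta^1,\dots,\vartheta^k)$ is now fixed, and the points $v_{\sigma^c}$ are distinct. The conditional expectation of its weight at $v_\sigma$ is therefore at most $1/|\mathcal C|$.

Before the sets are revealed, each $c\neq s_{j_0}^*$ belongs to $\mathcal C$ with probability $q=p^{k(N-j_0+1)}\geq p^{kN}$, independently of the others. Hence $|\mathcal C|-1$ is binomial with parameters $(M-1,q)$, and the mean of $1/|\mathcal C|$ is
$$\frac{1-(1-q)^M}{Mq}\leq\frac\delta2.$$
Adding the two contributions proves (b).
\end{proof}

\section{Application to First Order Mean Field Games}

Throughout this section $d\geq2$, and the coupling $f$ is neither monotone nor potential.

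\begin{theorem}\label{THM:neg}
There is $\eps_0>0$, depending only on $f$, such that for all $n\geq1$ and $\delta>0$ there is an environment with the following property. For every procedure with $n$ observations there is an $m_0$, with a smooth density, under which the outcome is an $\eps_0$-equilibrium with probability at most $\delta$.
\end{theorem}

This gives $\mathcal R_n(f)\geq\eps_0^2$ for all $n$, which is Theorem \ref{THM:main}(ii). The link with Section 4 is the next proposition. Its essential feature is that $\eps_0$ depends neither on the dimension of the simplex nor on the number of maps.

\begin{proposition}\label{PROP:embed}
For every $L\geq1$ there is $\eps_0>0$, depending only on $f$ and $L$, with the following property. Let $X$ be finite and let $(G_\vartheta)_{\vartheta\in\Theta}$ be a finite family of $L$-Lipschitz maps of $\Delta=\mes(X)$ into itself. Then there exist an environment, smooth probability densities $(\rho_\vartheta)_{\vartheta\in\Theta}$ on $\T^d$ and a Borel map $\mathsf z:\Gamma\to\Delta$ such that, for every $\lambda\in\mes(\Theta)$ and every $\eps_0$-equilibrium $\eta$ with $e_0\sharp\eta=\sum_\vartheta\lambda(\vartheta)\rho_\vartheta$,
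$$|G_\lambda(\bar z)-\bar z|\leq\frac1{40},\qquad\text{where }\ \bar z=\int_\Gamma\mathsf z\,\dd\eta.$$
\end{proposition}

The proof uses three lemmas. The first extracts a particular bilinear interaction from $f$. The second shows that this interaction produces fixed points. The third builds an environment that confines the players to a finite list of itineraries.

\subsection{An Imitation Game inside the Coupling}

For $\alpha\in(0,1)$ and a pair $a=(u,z)$ of numbers or of vectors, we write
$$Ta=\big((1-\alpha)u+\alpha z,\ z\big).$$

\begin{lemma}\label{LEM:local}
There is $\alpha\in(0,1)$ such that for every $\eps>0$ one can find $\kappa>0$, a finite set $Y\subset\T^d$, affine maps $\pi_1,\pi_2,\pi_3:[-1,1]^2\to\mes(Y)$, a linear form $l$ and a function $\psi$ satisfying, for all $a,\bar a\in[-1,1]^2$,
$$\Big|\frac13\sum_{s=1}^3\int f\big(y,\pi_s(\bar a)\big)\,\pi_s(a)(\dd y)-l(a)-\psi(\bar a)+\kappa\langle a,T\bar a\rangle\Big|\leq\kappa\eps.$$
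\end{lemma}

\begin{proof}
For a finite set $Y\subset\T^d$, the map $F^Y(\mu)=(f(y,\mu))_{y\in Y}$ is Lipschitz on $\mes(Y)$. It is thus differentiable at almost every $\mu$ of the relative interior. At such a point consider the bilinear form
$$A(w,w')=\langle w,DF^Y(\mu)w'\rangle$$
on the vectors of $\R^Y$ with zero sum.

Suppose that $A(w,w)\geq0$ for all $Y,\mu,w$. By mollification each $F^Y$ is monotone. Finitely supported measures are dense, so $f$ is monotone.

Suppose that all the forms $A$ are symmetric. Then the mollifications of the differential form $\langle F^Y(\mu),\dd\mu\rangle$ are closed, so its integral around any triangle of $\mes(Y)$ vanishes. By density, the right-hand side of \eqref{pot} sums to zero around any triangle of $\mes(\T^d)$. Fixing $m$ in \eqref{pot} then defines a potential $U$.

Both conclusions are excluded. After scaling, we can therefore find a form $A'$, attached to some $(Y',\mu')$, a form $A''$, attached to some $(Y'',\mu'')$, and vectors $w,w_1,w_2$ such that
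$$A'(w,w)=-1,\qquad A''(w_2,w_1)-A''(w_1,w_2)=1.$$
For $a=(u,z)\in\R^2$ let $W_3a=\sqrt\alpha\,(uw_1+zw_2)$. The bilinear form $\langle a,T\bar a\rangle+A''(W_3a,W_3\bar a)$ is symmetric, because the coefficients of $u\bar z$ and of $z\bar u$ are $\alpha+\alpha A''(w_1,w_2)$ and $\alpha A''(w_2,w_1)$. It tends to the scalar product as $\alpha\to0$. Fix $\alpha$ so that it is positive definite, and write it as $l_1(a)l_1(\bar a)+l_2(a)l_2(\bar a)$ with $l_1,l_2$ linear. With $W_sa=l_s(a)w$ for $s=1,2$, we get
\begin{equation}\label{sumA}
A'(W_1a,W_1\bar a)+A'(W_2a,W_2\bar a)+A''(W_3a,W_3\bar a)=-\langle a,T\bar a\rangle.
\end{equation}

Let $Y=Y'\cup Y''$, $\mu_1=\mu_2=\mu'$, $\mu_3=\mu''$ and $\pi_s(a)=\mu_s+hW_sa$. For small $h>0$ these are probability measures. Let $A_s$ be the form attached to $\mu_s$. Uniformly in $a,\bar a\in[-1,1]^2$,
$$\int f(\cdot,\pi_s(\bar a))\,\dd\pi_s(a)=\int f(\cdot,\pi_s(\bar a))\,\dd\mu_s+h\int f(\cdot,\mu_s)\,\dd(W_sa)+h^2A_s(W_sa,W_s\bar a)+o(h^2).$$
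We average over $s$, use \eqref{sumA}, and take $\kappa=h^2/3$ with $h$ small.
\end{proof}

From now on $\alpha$ is fixed. Given $L$-Lipschitz maps $G_\vartheta:\Delta\to\Delta$, with $L\geq1$, and $\tau\in(0,1/2]$, consider the following auxiliary game. A player of type $\vartheta$ chooses $a=(u,z)\in\Delta^2$. When the mean action is $\bar a=(\bar u,\bar z)$, she pays
$$C_\vartheta(a,\bar a)=\frac12|a-T\bar a|^2+\frac\tau{2(1-\tau)}|z-G_\vartheta(u)|^2.$$

\begin{lemma}\label{LEM:imit}
Let $(\vartheta,a)$ be a random element of $\Theta\times\Delta^2$, let $\lambda$ be the law of $\vartheta$, and let $\bar a=\E\,a$. Suppose that, with probability at least $1-\tau^4$,
\begin{equation}\label{near}
C_\vartheta(a,\bar a)\leq\min_{\Delta^2}C_\vartheta(\cdot,\bar a)+2\tau^4.
\end{equation}
Then $|G_\lambda(\bar z)-\bar z|\leq12L^2\tau/\alpha$.
\end{lemma}

\begin{proof}
Let $\hat u=(1-\alpha)\bar u+\alpha\bar z$ and $z_\vartheta(u)=(1-\tau)\bar z+\tau G_\vartheta(u)$. Both belong to $\Delta$. Completing the square,
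$$C_\vartheta(a,\bar a)=\frac12|u-\hat u|^2+\frac1{2(1-\tau)}|z-z_\vartheta(u)|^2+\frac\tau2|G_\vartheta(u)-\bar z|^2.$$
Assume \eqref{near}. Comparison with $(u,z_\vartheta(u))$ gives $|z-z_\vartheta(u)|\leq2\tau^2$. Since the diameter of $\Delta$ is at most $\sqrt2$, comparison with $(\hat u,z_\vartheta(\hat u))$ gives $\frac12|u-\hat u|^2\leq2\tau^4+\sqrt2\,\tau L|u-\hat u|$. Hence
$$|u-\hat u|\leq4L\tau,\qquad |z-z_\vartheta(\hat u)|\leq6L^2\tau^2.$$
We take expectations. The event where \eqref{near} fails contributes at most $\sqrt2\,\tau^4$ to each bound, so
$$\alpha|\bar u-\bar z|=|\bar u-\hat u|\leq5L\tau,\qquad \tau|G_\lambda(\hat u)-\bar z|\leq7L^2\tau^2.$$
The result follows because $|\hat u-\bar z|\leq|\bar u-\bar z|$ and $G_\lambda$ is $L$-Lipschitz.
\end{proof}

\subsection{Construction of the Environment}

The next lemma is the only place where $d\geq2$ is used.

\begin{lemma}\label{LEM:maze}
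Let $I,S$ be finite sets and $\theta>0$. For $(i,a)\in I\times S$ let $y_{i,a}:[0,1]\to\T^d$ be a step function, let $c_{i,a}\in\R$, and set
$$H_i(a,\eta)=c_{i,a}+\int_0^1f(y_{i,a}(t),e_t\sharp\eta)\,\dd t.$$
Then there exist an environment, disjoint balls $(O_i)_{i\in I}$ and a Borel map $\mathsf a:\Gamma\to S$ with the following property. If $\eta\in\mes(\Gamma)$, $\gamma_0\in O_i$ and $\ex(\gamma,\eta)\leq1$, then $a=\mathsf a(\gamma)$ satisfies
\begin{equation}\label{maze}
\int_0^1|\gamma_t-y_{i,a}(t)|\,\dd t\leq\theta,\qquad H_i(a,\eta)\leq\min_SH_i(\cdot,\eta)+\ex(\gamma,\eta)+\theta.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\theta'\in(0,1)$ with $(1+2C_f)\theta'<\theta$, and let $E=1+3C_f+2\max|c_{i,a}|$. Choose $0=t_0<\dots<t_Q=1$ such that every $y_{i,a}$ is constant on each interval $(t_{j-1},t_j)$.

\textit{Step 1: corridors.} Take disjoint stars in $\T^d$, one for each $i$. Star $i$ consists of segments, called legs, which are indexed by $a\in S$ and meet only at a common endpoint, the center. Mark $Q$ interior points on each leg, numbered from the center outward. As $d\geq2$, any finite list of distinct points can be sent to any other list of as many distinct points by a diffeomorphism of $\T^d$. After applying one, we may suppose that the $j$-th mark of leg $(i,a)$ is within $\theta'/4$ of the value of $y_{i,a}$ on $(t_{j-1},t_j)$.

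Around the marks take disjoint balls of radius at most $\theta'/4$. In each ball remove a short piece of the leg, and replace it by a simple piecewise smooth arc that has the same endpoints, stays in the ball and avoids the rest of the stars. By making this arc oscillate we can give it any sufficiently large length. Let $\ell_{i,a}$ be the length of the part of leg $(i,a)$ that was kept. For a large $\ell$, give its $j$-th new arc the length $(t_j-t_{j-1})(\ell-\ell_{i,a})$. All legs then have length $\ell$.

Let $\gamma^{i,a}:[0,1]\to\T^d$ run along leg $(i,a)$ at constant speed, from the center $p_i$ to the tip $q_{i,a}$. By construction,
\begin{equation}\label{track}
|\gamma^{i,a}_s-y_{i,a}(s)|\leq\theta'/2\qquad\text{whenever }\ \min_j|s-t_j|>\ell_{i,a}/\ell.
\end{equation}

Let $\gamma$ be an $H^1$ path in star $i$ from $p_i$ to $q_{i,a}$. Define $s(t)$ by $\gamma_t=\gamma^{i,a}_{s(t)}$ when $\gamma_t$ is on leg $a$, and $s(t)=0$ otherwise. The function $s$ is continuous. Between times $t$ and $t'$ the path covers the part of the leg between $s(t)$ and $s(t')$. So $s$ is absolutely continuous and $\ell|\dot s|\leq|\dot\gamma|$. Since $s(0)=0$ and $s(1)=1$,
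\begin{equation}\label{energy}
\frac12\int_0^1|\dot\gamma|^2\geq\frac{\ell^2}2+\frac{\ell^2}2\int_0^1(\dot s-1)^2.
\end{equation}
If the left-hand side is at most $\ell^2/2+E$, then $\sup_t|s(t)-t|\leq\sqrt{2E}/\ell$. By \eqref{track}, we then have $|\gamma_t-y_{i,a}(t)|\leq\theta'/2$ outside a set of times of measure $O(1/\ell)$. We fix $\ell$ so large that, for all such paths,
\begin{equation}\label{stiff}
\frac12\int_0^1|\dot\gamma|^2\leq\frac{\ell^2}2+E\quad\Longrightarrow\quad\int_0^1|\gamma_t-y_{i,a}(t)|\,\dd t\leq\theta'.
\end{equation}

\textit{Step 2: walls.} Let $W,W'\geq0$ be smooth functions whose zero sets are, respectively, the union of the stars and the set of tips. Let $g_0$ be smooth with $g_0(q_{i,a})=c_{i,a}$. For large $\Lambda$ set
$$V=\Lambda W,\qquad g=g_0+\Lambda W',\qquad O_i=B(p_i,1/\Lambda).$$
Let $\mathsf a(\gamma)$ be the index $a$ of the tip nearest to $\gamma_1$, ties being broken in a fixed order.

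A player starting from $x\in O_i$ can follow the translate of any $\gamma^{i,a}$ by $x-p_i$. The functions $W,W'$ are bounded by a constant times the squared distance to their zero sets. Applying \eqref{stiff} to $\gamma^{i,a}$, we get, uniformly in $x\in O_i$ and in $\eta$,
\begin{equation}\label{upper}
\min_{A_x}J(\cdot,\eta)\leq\frac{\ell^2}2+\min_SH_i(\cdot,\eta)+C_f\theta'+O(1/\Lambda).
\end{equation}

Suppose that the conclusion fails along a sequence $\Lambda_k\to\infty$, for some $\eta^k$, $\gamma^k$ and a fixed $i$. By \eqref{upper} the costs $J(\gamma^k,\eta^k)$ are bounded above. So the kinetic energies are bounded, and $\int_0^1W(\gamma^k_t)\,\dd t+W'(\gamma^k_1)\to0$. A subsequence converges uniformly to a path $\gamma$ in star $i$, from $p_i$ to some tip $q_{i,a}$, and $\mathsf a(\gamma^k)=a$ for large $k$. By lower semicontinuity of the kinetic energy,
\begin{equation}\label{lower}
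J(\gamma^k,\eta^k)\geq\frac12\int_0^1|\dot\gamma|^2+c_{i,a}+\int_0^1f(\gamma_t,e_t\sharp\eta^k)\,\dd t-o(1).
\end{equation}
Since $\ex(\gamma^k,\eta^k)\leq1$, inequalities \eqref{upper} and \eqref{lower} show that $\gamma$ satisfies the hypothesis of \eqref{stiff}. Thus $\int_0^1|\gamma^k_t-y_{i,a}(t)|\,\dd t\leq\theta'+o(1)$. Inserting \eqref{energy} and \eqref{stiff} into \eqref{lower}, and subtracting \eqref{upper}, we also obtain
$$\ex(\gamma^k,\eta^k)\geq H_i(a,\eta^k)-\min_SH_i(\cdot,\eta^k)-2C_f\theta'-o(1).$$
So \eqref{maze} holds for large $k$, which is a contradiction.
\end{proof}

\subsection{Proof of the Impossibility Result}

\begin{proof}[Proof of Proposition \ref{PROP:embed}]
Let $\tau=\alpha/(480L^2)$. Take $\kappa,Y,\pi_s$ from Lemma \ref{LEM:local} with $\eps=\tau^4/4$. Choose $\eps_0\in(0,\tau^4]$ such that
\begin{equation}\label{eps0}
2\eps_0+2C_f(1+2D)\eps_0\leq\kappa\tau^4/2,
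\end{equation}
and an integer $N\geq|Y|/\eps_0^2$. These choices depend only on $f$ and $L$.

Now let the maps $G_\vartheta$ be given. By uniform continuity there is a finite set $S\subset\Delta^2$ such that
\begin{equation}\label{net}
\min_SC_\vartheta(\cdot,\bar a)\leq\min_{\Delta^2}C_\vartheta(\cdot,\bar a)+\tau^4\qquad\text{for all }\vartheta\in\Theta,\ \bar a\in\Delta^2.
\end{equation}
Let $I=\Theta\times\{1,\dots,N\}$, and write $\vartheta(i)$ for the first component of $i$. For $a=(u,z)\in\Delta^2$ and $\xi\in\{-1,1\}^X$ set $a\cdot\xi=(\langle u,\xi\rangle,\langle z,\xi\rangle)\in[-1,1]^2$.

Take a finite probability space carrying the following variables:
\begin{itemize}
\item $s$ uniform on $\{1,2,3\}$ and $\xi$ uniform on $\{-1,1\}^X$, independent of each other;
\item points $y_{i,a}\in Y$, for $(i,a)\in I\times S$, which given $(s,\xi)$ are independent with laws $\pi_s(a\cdot\xi)$.
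\end{itemize}
Represent its atoms by subintervals of $[0,1]$ of the corresponding lengths. All these variables become step functions of time, and expectation becomes integration in $t$. Apply Lemma \ref{LEM:maze} to the $y_{i,a}$, with $\theta=\eps_0$ and $c_{i,a}=\kappa\,C_{\vartheta(i)}(a,0)$. Let $\rho_\vartheta$ be a smooth density that gives mass $1/N$ to each ball $O_i$ with $\vartheta(i)=\vartheta$. Let $\mathsf z$ be the second component of $\mathsf a$.

Let $\lambda$ and $\eta$ be as in the statement. Set
$$\nu_{i,a}=\eta\{\gamma_0\in O_i,\ \mathsf a(\gamma)=a\}\leq\frac1N,\qquad\bar a=\sum_{i,a}\nu_{i,a}\,a,\qquad\tilde m_t=\sum_{i,a}\nu_{i,a}\,\delta_{y_{i,a}(t)}.$$
The first inequality of \eqref{maze} holds outside a set of $\eta$-measure at most $\eps_0$. Hence $\int_0^1\dd_1(e_t\sharp\eta,\tilde m_t)\,\dd t\leq(1+D)\eps_0$. The weights $\nu_{i,a}$ do not depend on $t$. So, given $(s,\xi)$, the vector $\tilde m\in\R^Y$ has mean $\pi_s(\bar a\cdot\xi)$ and total variance at most $\sum\nu_{i,a}^2\leq1/N$. On $\mes(Y)$ we have $\dd_1(\mu,\mu')\leq D|Y|^{1/2}|\mu-\mu'|$. Therefore
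$$\int_0^1\dd_1\big(e_t\sharp\eta,\ \pi_{s(t)}(\bar a\cdot\xi(t))\big)\,\dd t\leq(1+2D)\eps_0.$$

We use this to replace $e_t\sharp\eta$ by $\pi_s(\bar a\cdot\xi)$ in $H_i$. Then we condition on $(s,\xi)$ and apply Lemma \ref{LEM:local}. Averaging over $\xi$ gives
$$\E\,l(a\cdot\xi)=0,\qquad\E\,\langle a\cdot\xi,\,T(\bar a\cdot\xi)\rangle=\langle a,T\bar a\rangle.$$
Also $C_\vartheta(a,\bar a)=C_\vartheta(a,0)-\langle a,T\bar a\rangle+\frac12|T\bar a|^2$. So there is a number $c$, independent of $(i,a)$, such that
$$\big|H_i(a,\eta)-\kappa\,C_{\vartheta(i)}(a,\bar a)-c\big|\leq\kappa\tau^4/4+C_f(1+2D)\eps_0.$$

If $\gamma_0\in O_i$ and $\ex(\gamma,\eta)\leq\eps_0$, the second inequality of \eqref{maze} and \eqref{eps0} now yield
$$C_{\vartheta(i)}(\mathsf a(\gamma),\bar a)\leq\min_SC_{\vartheta(i)}(\cdot,\bar a)+\tau^4.$$
By \eqref{net}, the pair $(\vartheta(i),\mathsf a(\gamma))$ satisfies \eqref{near} with $\eta$-probability at least $1-\tau^4$. Its first component has law $\lambda$. Lemma \ref{LEM:imit} gives $|G_\lambda(\bar z)-\bar z|\leq12L^2\tau/\alpha=1/40$.
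\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:neg}]
Let $L$ be the constant of Theorem \ref{THM:fixed}, and let $\eps_0$ be given by Proposition \ref{PROP:embed}. Given $n$ and $\delta$, apply Theorem \ref{THM:fixed} with $k=2n+1$ and with $\delta/2$ in place of $\delta$. Then apply Proposition \ref{PROP:embed} to the resulting maps. This produces one environment, and initial distributions $m_0^\sigma=\sum_\vartheta\lambda_\sigma(\vartheta)\rho_\vartheta$.

Let $\mathcal S$ be a procedure with $n$ observations. It is a function of $\omega$ and of $k$ positions. Define
$$\Psi(\vartheta^1,\dots,\vartheta^k)=\E_\omega\int_{(\T^d)^k}\Big(\int_\Gamma\mathsf z\;\dd\mathcal S(\omega,x_1,\dots,x_k)\Big)\prod_{j=1}^k\rho_{\vartheta^j}(x_j)\,\dd x_j\ \in\Delta.$$
Let $\eta$ be the outcome under $m_0^\sigma$ and let $\bar z=\int\mathsf z\,\dd\eta$. Then $\E\,\bar z=\int\Psi\,\dd\lambda_\sigma^{\otimes k}$. By Theorem \ref{THM:fixed}(b) we can choose $\sigma$ so that $\E\,\bar z(v_\sigma)\leq\delta/2$. Whenever $\eta$ is an $\eps_0$-equilibrium, Proposition \ref{PROP:embed} and Theorem \ref{THM:fixed}(a) give $\bar z(v_\sigma)\geq1/2$. By Markov's inequality this event has probability at most $\delta$.
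\end{proof}

In fictitious play and in the OMD of \cite{H}, the feedback is the flow of distributions of the whole population. The theorem applies to this kind of feedback as soon as it is not exact. A \textit{rule with $R$ rounds} assigns to player $x$, at each round $r\leq R+1$, a mixed action in $\mes(A_x)$. This action is a Borel function of $x$ and of the earlier signals $\hat m^1,\dots,\hat m^{r-1}\in\mathcal C^0([0,1],\mes(\T^d))$. The rule may depend on $f,V,g$. Let $\eta_r$ be the resulting distribution of actions. We say that the signals are \textit{$\delta$-accurate} if $\int_0^1\dd_1(\hat m_t^r,e_t\sharp\eta_r)\,\dd t\leq\delta$ for all $r\leq R$.

\begin{corollary}\label{COR:flow}
Let $\eps_0$ be as in Theorem \ref{THM:neg}. For all $R\geq1$ and $\delta>0$ there is an environment with the following property. For every rule with $R$ rounds there are a smooth $m_0$ and $\delta$-accurate signals for which $\eta_{R+1}$ is not an $\eps_0$-equilibrium.
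\end{corollary}

\begin{proof}
Let $\hat m^r$ be the empirical flow of $B$ new players drawn at round $r$. The map $b$ of Section 3 shows that, for every mesh $h$ and in every environment,
$$\E\int_0^1\dd_1(\hat m_t^r,e_t\sharp\eta_r)\,\dd t\leq2\sqrt d\,h+Dh^{-d/2}B^{-1/2}.$$
So there is $B$, depending only on $d,R,\delta$, for which these signals are $\delta$-accurate with probability at least $2/3$. By Remark \ref{REM:rounds}, $\eta_{R+1}$ is the outcome of a procedure with $RB$ observations. Theorem \ref{THM:neg} provides an environment, and for each rule an $m_0$, such that $\eta_{R+1}$ fails to be an $\eps_0$-equilibrium with probability at least $2/3$. The two events intersect.
\end{proof}

\section{The One Dimensional Case}

On the circle optimal paths preserve the order of the players. For this reason it is enough to solve the game of the sample.

\begin{proof}[Proof of Theorem \ref{THM:main}(iii)]
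Let $\tilde f$ be a mollification of $f$ in $x$ with $|\tilde f-f|\leq C_fn^{-1/2}$. It satisfies \eqref{Lip}, and its derivatives in $x$ are bounded and continuous in $(x,m)$. Let $\tilde J$ be the corresponding cost, and let $\hat m_0$ be the empirical law of the public sample. All best responses lie in a fixed compact subset of $\Gamma$, and they form a correspondence with closed graph. The Kakutani--Fan--Glicksberg theorem therefore gives an equilibrium distribution $\hat\eta$ for $\tilde J$ with $e_0\sharp\hat\eta=\hat m_0$. We select it in a Borel way.

If $x$ is a point of the sample, let $\mu^x$ be the conditional law of $\hat\eta$ given $\gamma_0=x$. Otherwise let $\mu^x$ be the Dirac mass at a minimizer of $\tilde J(\cdot,\hat\eta)$ on $A_x$. This defines a procedure. Its outcome is $\eta=\int\mu^x\,\dd m_0(x)$, whereas $\hat\eta=\int\mu^x\,\dd\hat m_0(x)$.

Lift the paths to $\R$. Two minimizers of $\tilde J(\cdot,\hat\eta)$ with different initial points cannot meet at a time $t\in(0,1)$. Otherwise their concatenation would be a minimizer, hence of class $\mathcal C^1$, and the two paths would coincide by uniqueness for the Euler--Lagrange equation. Fix $t$ and take the initial points in $[0,1)$. It follows that $M(x)=\int\gamma_t\,\dd\mu^x$ is nondecreasing, and that $M(x)\leq M(0)+1$ by periodicity. It also follows that, for a periodic $1$-Lipschitz function $\varphi$, the function $\psi(x)=\int\varphi(\gamma_t)\,\dd\mu^x$ satisfies
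$$|\psi(x')-\psi(x)|\leq M(x')-M(x)\qquad\text{for }x<x'.$$
So $\psi$ has total variation at most one. Writing it as a difference of monotone functions, we obtain
$$\Big|\int\psi\,\dd(m_0-\hat m_0)\Big|\leq\mathcal D_n:=\sup_{0\leq x<1}\big|(m_0-\hat m_0)([0,x])\big|.$$
Hence $\dd_1(e_t\sharp\eta,e_t\sharp\hat\eta)\leq\mathcal D_n$ for all $t$. The costs $J(\cdot,\eta)$ and $\tilde J(\cdot,\hat\eta)$ thus differ by at most $C_f(n^{-1/2}+\mathcal D_n)$. Since $\eta$ is concentrated on minimizers of the latter, $\phi(\eta)\leq2C_f(n^{-1/2}+\mathcal D_n)$. Finally, the Dvoretzky--Kiefer--Wolfowitz inequality $\mathbb P(\mathcal D_n>s)\leq2e^{-2ns^2}$ (Massart \cite{Massart}) gives $\E\,\mathcal D_n\leq2n^{-1/2}$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BR} Y. Babichenko, A. Rubinstein. Communication complexity of approximate Nash equilibria. STOC 2017.

\bibitem{BEVZ} E. Bayraktar, I. Ekren, L. Vy, Z. Zhang. Primal--dual Kullback--Leibler mirror-prox for dynamic mean field games. arXiv:2611.21837.

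\bibitem{BS} D. Bertsekas, S. Shreve. \textit{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\bibitem{BPP} O. Biggar, C. Papadimitriou, G. Piliouras. On the complexity of learning Nash equilibria. arXiv:2602.16016.

\bibitem{CH} P. Cardaliaguet, S. Hadikhanloo. Learning in mean field games: the fictitious play. \textit{ESAIM Control Optim. Calc. Var.} 23 (2017).

\bibitem{GLZ} S. Ghadimi, G. Lan, H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. \textit{Math. Program.} 155 (2016).

\bibitem{H} S. Hadikhanloo. Learning in anonymous nonatomic games with applications to first-order mean field games. arXiv preprint, April 2017.

\bibitem{HLMS} S. Hadikhanloo, R. Laraki, P. Mertikopoulos, S. Sorin. Learning in nonatomic games, Part I: Finite action spaces and population games. arXiv:2107.01595.

\bibitem{Harks} T. Harks. Monotonicity, uniqueness and Frank--Wolfe dynamics in atomic splittable congestion games. arXiv:2607.17684.

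\bibitem{HK} T. Harks, M. Klimm. On the existence of pure Nash equilibria in weighted congestion games. \textit{Math. Oper. Res.} 37 (2012).

\bibitem{HMan} S. Hart, Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. \textit{Games Econom. Behav.} 69 (2010).

\bibitem{HM} S. Hart, A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. \textit{Amer. Econ. Rev.} 93 (2003).

\bibitem{HPV} M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \textit{J. Complexity} 5 (1989).

\bibitem{Hough} M. Hough. Convergence of the Frank--Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104.

\bibitem{HMC} M. Huang, R. Malham\'e, P. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \textit{Commun. Inf. Syst.} 6 (2006).

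\bibitem{JNT} A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. \textit{Stochastic Systems} 1 (2011).

\bibitem{LL} J.-M. Lasry, P.-L. Lions. Mean field games. \textit{Jpn. J. Math.} 2 (2007).

\bibitem{LP} P. Lavigne, L. Pfeiffer. Generalized conditional gradient and learning in potential mean field games. arXiv:2209.12772.

\bibitem{LS} P.-K. Lin, Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. \textit{Proc. Amer. Math. Soc.} 93 (1985).

\bibitem{Massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \textit{Ann. Probab.} 18 (1990).

\bibitem{MT} A. McLennan, R. Tourky. From imitation games to Kakutani. Manuscript, 2005.

\bibitem{MM} A. M\'esz\'aros, C. Mou. Mean field games systems under displacement monotonicity. arXiv:2109.06687.

\bibitem{Meynard} C. Meynard. Learning controls in mean field games: the fictitious play and related gradient descent. arXiv:2610.06292.

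\bibitem{Perolat} J. P\'erolat et al. Scaling up mean field games with online mirror descent. arXiv:2103.00623.

\bibitem{Perrin} S. Perrin et al. Fictitious play for mean field games: continuous time analysis and applications. NeurIPS 2020.

\bibitem{Rub} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS 2016.

\bibitem{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. \textit{J. Mach. Learn. Res.} 11 (2010).

\bibitem{Shapley} L. Shapley. Some topics in two-person games. In \textit{Advances in Game Theory}, Princeton University Press, 1964.

\bibitem{YGH} B. Yardim, A. Goldman, N. He. When is mean-field reinforcement learning tractable and relevant? AAMAS 2024.

\end{thebibliography}

\end{document}
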